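\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\X}{\overline{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\title{Beyond the Ergodic Central Limit Theorem:\\ Discretization Schemes with Balanced Innovations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The time averages of an ergodic diffusion with generator $A$ satisfy Bhattacharya's Central Limit Theorem (CLT). Pag\`es and Rey showed that the weighted empirical measures $\nu_n$ of a decreasing step scheme of weak order $q$ inherit it, with an error of order $n^{-q/(2q+1)}$. We show that the limiting exponent $1/2$ can be passed by giving up the independence of the innovations. We tilt their law by an explicit recursive rule with bounded cost per step. On bounded time windows they remain asymptotically i.i.d.\ in total variation.

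Consider a mean reverting diffusion on $\R^d$ with Borel coefficients, whose diffusion coefficient is bounded and uniformly elliptic and whose drift satisfies the usual growth condition. The Euler scheme with $\pm1$ innovations then gives $|\nu_n(Af)|\le n^{-(s-1)/(s+d+2)+o(1)}$ almost surely, when $f$ has $s\ge4$ continuous derivatives with polynomial growth. The exponent tends to $1$ as $s$ grows, and no recursive empirical measure with nonnegative weights can exceed $1$. For smooth, possibly degenerate diffusions satisfying a minorization condition on a bounded open set, and smooth $f$ supported in that set, a scheme of weak order $q$ reaches every exponent below $q/(q+1)$. This is optimal for the Euler scheme. Finally, we exhibit a degenerate diffusion for which no sequence of signs that keeps the scheme stable improves on the CLT.
\end{abstract}

\section{Introduction}

This paper deals with the recursive computation of the invariant distribution $\nu$ of a diffusion
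\begin{equation}\label{eq:sde}
dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad Af=\langle b,\nabla f\rangle+\tfrac12\Tr[\sigma\sigma^TD^2f],
\end{equation}
where $X$ is $d$-dimensional and $W$ is an $N$-dimensional Brownian motion. One simulates a single path $(\X_k)$ of a discretization scheme, with steps $\gamma_k\to0$ and innovations $U_k$, and forms
\begin{equation}\label{eq:nu}
\nu_n=\frac1{\Gamma_n}\sum_{k=1}^n\gamma_k\,\delta_{\X_{k-1}},\qquad \Gamma_n=\gamma_1+\dots+\gamma_n .
\end{equation}
Since $\nu(Af)=0$, the accuracy of $\nu_n$ is measured by $\nu_n(Af)$. Other test functions are reached through the Poisson equation. We ask how fast $\nu_n(Af)$ can go to zero if the $U_k$ are not required to be independent.

With independent innovations the answer is governed by the CLT of Bhattacharya \cite{Bh}: the average $T^{-1}\int_0^TAf(X_t)dt$ has Gaussian fluctuations of order $T^{-1/2}$. Lamberton and Pag\`es \cite{LP} introduced \eqref{eq:nu} for the Euler scheme and obtained an error of order $n^{-1/3}$. Pag\`es and Rey \cite{PR} obtained $n^{-q/(2q+1)}$ for schemes of weak order $q$ and suitable weights, and in particular $n^{-2/5}$ for the scheme of Talay \cite{Ta}. The same exponents come out of constant step estimates \cite{MST} and of weighted multilevel extrapolation \cite{PP}. Multilevel methods come within logarithmic factors of $n^{-1/2}$ in several settings (see $e.g.$ \cite{FG}). All these methods act on the discretization bias. Even exact simulation of the diffusion \cite{BJL} would leave the Gaussian term, hence the exponent $1/2$.

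We act on the Gaussian term. We keep the scheme and the measures \eqref{eq:nu}, and we tilt the law of each innovation slightly, according to the past. The rule uses neither $\nu$, nor the test function, nor any solution of a Poisson equation. The tilt is weak enough that, on any time window of fixed length, the innovations are asymptotically i.i.d.\ in total variation. We obtain three results.

\begin{itemize}
\item \emph{Elliptic diffusions} (Theorem \ref{th:euler}). Let the coefficients be Borel, with $\sigma$ bounded and uniformly elliptic and $b$ weakly mean reverting in the sense of \eqref{hyp:R}. For each $s\ge4$, a balanced Euler scheme with $\pm1$ innovations satisfies
\[
|\nu_n(Af)|\le n^{-\frac{s-1}{s+d+2}+o(1)}\quad a.s.
\]
for $f$ of class $\mathcal C^s$ with derivatives of polynomial growth. The exponent exceeds $1/2$ when $s>d+4$ and tends to $1$ as $s\to\infty$. The value $1$ cannot be exceeded by any recursive empirical measure with nonnegative weights, whatever its points (Proposition \ref{prop:one}). So for smooth test functions the Euler scheme approaches the best possible exponent, and a higher weak order is not needed.

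\item \emph{Degenerate diffusions with a minorization} (Theorem \ref{th:q}). Let the coefficients be smooth, and let the expected occupation measure dominate Lebesgue measure on a bounded open set, or on a torus. For smooth $f$ supported there, a balanced scheme of weak order $q$ reaches every exponent below $q/(q+1)$. Thus $1/3$ is replaced by $1/2$ for the Euler scheme, and $2/5$ by $2/3$ for Talay's scheme. For the Euler scheme the value $1/2$ is optimal in this class (Proposition \ref{prop:half}).

\item \emph{Arbitrary degenerate diffusions} (Proposition \ref{prop:deg}). There is a smooth diffusion for which every sequence of signs that keeps $(\nu_n)$ tight leaves an error of order $\Gamma_n^{-1/2}$ along a subsequence.
\end{itemize}

In the elliptic case the rule is as follows. Space is tiled by small cubes. For each monomial $P$ of degree less than $s$, a cube records the sum of the defects $P(\X_k)-P(\X_{k-1})-\gamma_kAP(\X_{k-1})$ over the steps that started in it. These sums are the coefficients of a polynomial. When the scheme is in the cube, it draws fair signs and reverses them with a small probability if they point uphill for that polynomial. This keeps the sums small, and it cancels the discretization bias together with the noise.

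This is an online vector balancing problem in which the vectors depend on the signs already chosen. Against an adaptive adversary such problems cannot be solved with discrepancy below $\sqrt n$ \cite{Sp}, and Proposition \ref{prop:deg} shows that a smooth diffusion can play that adversary. The known logarithmic bounds, such as those for the self-balancing walk of Alweiss, Liu and Sawhney \cite{ALS}, assume that the vectors do not react to the signs. We use non-degeneracy instead: a weakly tilted scheme cannot stay near the zeros of a polynomial.

The idea of speeding up averages by a feedback on accumulated errors is not new. Rotor walks \cite{HP} reach an error $O(1/n)$ for finite Markov chains, with respect to the invariant law of the chain itself. Herding \cite{CWS}, online thinning \cite{DFGR}, self-repelling processes \cite{BG,DHE} and self-balancing sequential sampling \cite{MR} work with a prescribed target law. Our linear tilt is borrowed from \cite{ALS}, our use of local counters follows \cite{HP,DFGR}, and our drift argument is that of Hajek \cite{Ha}. In another direction, quasi-random innovations reduce the sampling error of a constant step Langevin chain with a smooth strongly convex potential, but they leave its bias \cite{Liu}. Control functionals \cite{OGC} pass the exponent $1/2$ by solving a linear system after sampling. We know of no earlier proof that the measures \eqref{eq:nu} of a discretization scheme can converge to $\nu$ faster than $n^{-1/2}$.

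The results have two limitations. First, a substantial gain requires smoothness proportional to the dimension, as it does for every randomized quadrature \cite{Ba}, and we do not claim that $(s-1)/(s+d+2)$ is optimal for fixed $s$. Second, the constants deteriorate quickly with $d$ and $s$, and we claim no advantage over deterministic solvers of the Fokker--Planck equation.

Section \ref{sec:gen} presents the rule in an abstract form and proves that the recorded sums stay small. Section \ref{sec:euler} applies it to the Euler scheme of an elliptic diffusion, and Section \ref{sec:q} to schemes of weak order $q$. Section \ref{sec:opt} contains the lower bounds.

\section{Balanced innovations - A general approach}\label{sec:gen}

\subsection{Presentation of the abstract framework}

\subsubsection{Notations}

A scheme consists of a finite set $\mathsf U$, a probability $\mu$ with full support on $\mathsf U$, and Borel maps $F_\gamma:\R^d\times\mathsf U\to\R^d$. Starting from a deterministic point $\X_0$, we set
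\[
\X_k=F_{\gamma_k}(\X_{k-1},U_k),\qquad \F_k=\sigma(U_1,\dots,U_k),\qquad Q_\gamma f(x)=\int f(F_\gamma(x,u))\,\mu(du).
\]
The usual scheme has i.i.d.\ innovations with law $\mu$.

Let $I=[-\frac12,\frac12)^d$. The \emph{cells} of mesh $h$ are the cubes $K=x_K+hI$, $x_K\in h\mathbb Z^d$. The local coordinate of $x\in K$ is $z=(x-x_K)/h\in I$. The letters $C$ and $c$ denote positive constants which may change from line to line. They never depend on the time, on the cell or on the stage defined below.

\subsubsection{Construction of the innovations}

For $m\ge0$, \emph{stage} $m$ consists of the steps $k$ with $2^m\le k<2^{m+1}$. We fix a finite dimensional Euclidean space $\HH$. Each stage has its own deterministic parameters:
\begin{itemize}
\item a step $\gamma$, used throughout the stage, a mesh $h$, and a finite set of \emph{active} cells;
\item an integer $L\ge1$, with $\eps:=L^{-1/2}$, and a gain $\delta\in(0,1]$;
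\item two Borel maps $D(x,u)$ and $\xi(x,u)$ with values in $\HH$, defined for $x$ in an active cell and $u\in\mathsf U$.
\end{itemize}
No cell is active before some stage $m_0$. Each active cell $K$ holds an \emph{account} $S^K\in\HH$, set to $0$ at the beginning of the stage, and a unit vector $\theta^K\in\HH$. Given $\X_k=x$, the innovation $U_{k+1}$ is drawn as follows.

\begin{enumerate}
\item If $x$ is in no active cell, draw $U_{k+1}$ with law $\mu$. Otherwise let $K$ be the cell of $x$, and apply 2 and 3.
\item If no \emph{round} of $K$ is in progress, start one. It covers the times $k,\dots,k+L-1$, wherever the scheme goes in the meantime. At its start, set $\theta^K=S^K/|S^K|$, or a fixed unit vector if $S^K=0$.
\item Draw $U_{k+1}$ with law
\begin{equation}\label{eq:tilt}
\big(1-\delta\eps\,\langle\theta^K,\xi(x,u)\rangle\big)\,\mu(du),
\end{equation}
and add $D(x,U_{k+1})$ to $S^K$.
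\end{enumerate}
Rounds of different cells may overlap. A step reads and updates the record of a single cell, which consists of $S^K$, $\theta^K$ and the starting time of its last round.

When we study one stage, we renumber time so that the stage starts at $0$, and we let its rule run forever. This does not change the law of its $2^m$ steps. We write $S^K_k$ for the account after $k$ steps.

\subsubsection{Assumptions on the rule}

\paragraph{Growth control.} Let $M\ge1$ and $\beta\in[0,1]$. For every $x$ in an active cell and every $u\in\mathsf U$, we assume
\begin{equation}\label{hyp:GC}
\mathcal{GC}(M,\beta)\ \equiv\quad
\begin{cases}
\mu(\xi(x,\cdot))=0,\qquad |\xi(x,u)|\le M,\qquad \delta\eps M\le\frac12,\\[2pt]
|D(x,u)-\eps\xi(x,u)|\le M\eps^2,\qquad |\mu(D(x,\cdot))|\le\beta\eps^2 .
\end{cases}
\end{equation}
The first line ensures that \eqref{eq:tilt} is a probability. The number $\beta$ measures the discretization bias over one round.

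\paragraph{Exploration.} Let $\omega\in(0,1]$. For every active cell $K$ and every $i\ge1$, let $\tau$ be the starting time of the $i$-th round of $K$ and $\theta$ the vector chosen at that time. On $\{\tau<\infty\}$, we assume
\begin{equation}\label{hyp:EX}
\mathcal{EX}(\omega)\ \equiv\quad
\E\Big[\frac1L\sum_{k=\tau}^{\tau+L-1}\one_K(\X_k)\,\mu\big(\langle\theta,\xi(\X_k,\cdot)\rangle^2\big)\,\Big|\,\F_\tau\Big]\ge\omega .
\end{equation}

\subsection{Control of the innovations and of the accounts}

\begin{lemma}\label{lem:tv}
Assume the first line of \eqref{hyp:GC}, with the same $M$ in every stage. Conditionally on the past at a stopping time, the law of the next $j$ innovations is within $M(\sum\delta^2\eps^2)^{1/2}$ of $\mu^{\otimes j}$ in total variation. The sum runs over these $j$ steps, each with its own parameters.
\end{lemma}

\begin{proof}
The relative entropy of a probability $(1+w)\mu$ with respect to $\mu$ is at most $\mu(w^2)$. Apply this to \eqref{eq:tilt}, then use the chain rule for relative entropy and Pinsker's inequality.
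\end{proof}

\begin{theorem}\label{th:account}
\textbf{A.} Assume that a stage satisfies $\mathcal{GC}(M,\beta)$, $\mathcal{EX}(\omega)$ and
\begin{equation}\label{hyp:gain}
\beta+M^2\delta\eps\le\delta\omega/2 .
\end{equation}
There is a constant $C_0$, depending only on $M$ and $\dim\HH$, such that for every active cell $K$, every $n\ge1$ and every $t>0$,
\[
\PP\Big(\max_{k\le n}|S^K_k|>\frac{C_0\,t}{\delta\omega}\Big)\le C_0\,n^2e^{-t}.
\]
\textbf{B.} Assume that for every large $m$, stage $m$ satisfies these hypotheses with the same $M$ and has at most $2^m$ active cells. Then, almost surely, for every large $m$, all the accounts are bounded by $4C_0m/(\delta\omega)$ throughout stage $m$.
\end{theorem}

\begin{proof}
Let $\tau_i$ be the starting time of the $i$-th round of $K$, and let $\Sigma_i$ be the account at the end of that round, with $\Sigma_0=0$. Every visit to $K$ belongs to a round of $K$, so $S^K_{\tau_i}=\Sigma_{i-1}$. Put
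\[
Y_i=\Sigma_i-\Sigma_{i-1},\qquad Y_i^*=\max_{j\le L}|S^K_{\tau_i+j}-\Sigma_{i-1}| .
\]
On $\{\tau_i=\infty\}$ we set $\Sigma_i=\Sigma_{i-1}$ and $Y_i^*=0$.

\medskip\noindent\textbf{Step 1. One round.}
By \eqref{hyp:GC}, each increment of the account is bounded by $2M\eps$, and its conditional mean by $(1+2M^2)\eps^2$. A round has $L=\eps^{-2}$ steps. The maximal Azuma--Hoeffding inequality, applied to each coordinate, gives $C_1\ge1$, depending only on $M$ and $\dim\HH$, such that
\begin{equation}\label{eq:expmom}
\E\big[(1+(Y_i^*)^2)\,e^{Y_i^*}\,\big|\,\F_{\tau_i}\big]\le C_1 .
\end{equation}
Let $\theta$ be the vector of the round. If $\X_k=x\in K$ during the round, then
\begin{align*}
\E[\langle\theta,D(x,U_{k+1})\rangle\,|\,\F_k]
&=\langle\theta,\mu(D(x,\cdot))\rangle-\delta\eps\,\mu\big(\langle\theta,\xi(x,\cdot)\rangle\langle\theta,D(x,\cdot)\rangle\big)\\
&\le\beta\eps^2+M^2\delta\eps^3-\delta\eps^2\mu\big(\langle\theta,\xi(x,\cdot)\rangle^2\big).
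\end{align*}
We sum over the round and use \eqref{hyp:EX} and \eqref{hyp:gain}. On $\{\tau_i<\infty\}$ this gives
\begin{equation}\label{eq:drift}
\E[\langle\theta,Y_i\rangle\,|\,\F_{\tau_i}]\le-\delta\omega/2 .
\end{equation}

\noindent\textbf{Step 2. Exponential moments.}
Let $\kappa=\delta\omega/(4C_1)$ and $Z=|\Sigma_i|-|\Sigma_{i-1}|$. Suppose that $\tau_i<\infty$ and $|\Sigma_{i-1}|\ge1/\kappa$. Then $\theta=\Sigma_{i-1}/|\Sigma_{i-1}|$, so
\[
Z\le\langle\theta,Y_i\rangle+\frac{|Y_i|^2}{2|\Sigma_{i-1}|}\le\langle\theta,Y_i\rangle+\kappa|Y_i|^2 .
\]
Also $|Z|\le|Y_i|$ and $\kappa\le1$, so $e^{\kappa Z}\le1+\kappa Z+\kappa^2|Y_i|^2e^{|Y_i|}$. By \eqref{eq:expmom} and \eqref{eq:drift},
\[
\E[e^{\kappa Z}\,|\,\F_{\tau_i}]\le1-\kappa\delta\omega/2+2C_1\kappa^2=1 .
\]
If instead $|\Sigma_{i-1}|<1/\kappa$, then $\E[e^{\kappa|\Sigma_i|}\,|\,\F_{\tau_i}]\le eC_1$. By induction, $\E[e^{\kappa|\Sigma_i|}]\le1+ieC_1$.

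\medskip\noindent\textbf{Step 3. Conclusion.}
We have $\max_{k\le n}|S_k^K|\le\max_{i\le n}(|\Sigma_{i-1}|+Y_i^*)$. Step 2 and \eqref{eq:expmom} therefore give
\[
\E\big[\exp\big(\kappa\max_{k\le n}|S^K_k|\big)\big]\le nC_1(1+neC_1)\le4C_1^2n^2 .
\]
Markov's inequality proves \textbf{A} with $C_0=4C_1^2$. For \textbf{B}, take $n=2^m$ and $t=4m$. The probability that some account exceeds the bound in stage $m$ is at most $C_08^me^{-4m}$, and the Borel--Cantelli lemma applies.
\end{proof}

\section{Application - The Euler scheme of an elliptic diffusion}\label{sec:euler}

\paragraph{Presentation of the main result.}
In this section $\mu$ is uniform on $\mathsf U=\{-1,1\}^N$ and
\[
F_\gamma(x,u)=x+\gamma b(x)+\sqrt\gamma\,\sigma(x)u .
\]
The coefficients are Borel functions. Let $V(x)=1+|x|^2$. We assume that there are $\lambda,\alpha>0$ and $a\in(0,1]$ such that
\begin{align}
\mathcal{UE}\ &\equiv\quad \sigma\text{ is bounded and }\sigma\sigma^T\ge\lambda\,\mathrm{Id},\label{hyp:UE}\\
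\mathcal R(a)\ &\equiv\quad |b|^2\le CV^a\quad\text{and}\quad\langle x,b(x)\rangle\le C-\alpha V^a(x).\label{hyp:R}
\end{align}
Condition \eqref{hyp:R} is the weak mean reversion used in \cite{PR}, for this choice of $V$. We write $\mathcal C^s_{pol}$ for the functions of class $\mathcal C^s$ whose derivatives of orders $0,\dots,s$ have polynomial growth.

Fix an integer $s\ge4$. The parameters of stage $m$ are
\begin{equation}\label{eq:par}
R=2^{\sqrt m},\qquad h=2^{-m/(s+d+2)},\qquad L=\lceil R^2/h\rceil,\qquad\gamma=h^2/L,\qquad\delta=h/R ,
\end{equation}
and for $m\ge m_0$ the active cells are those with $|x_K|\le2R$. The steps are non-increasing, with $\gamma_n=n^{-3/(s+d+2)+o(1)}$. We shall use
\begin{equation}\label{eq:rel}
\eps=\sqrt\gamma/h,\qquad \delta\eps=\sqrt\gamma/R,\qquad \eps^2\le\delta/R,\qquad \eps^2\le h,\qquad\delta\le h .
\end{equation}

Let $x$ have local coordinate $z$. In local coordinates one step of the scheme is $\zeta=\eps\sigma(x)u+\eps^2hb(x)$. For a function $G$ of class $\mathcal C^2$, define
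\[
\Delta[G](x,u)=G(z+\zeta)-G(z)-\eps^2\Big(\langle hb(x),\nabla G(z)\rangle+\tfrac12\Tr[\sigma\sigma^T(x)D^2G(z)]\Big).
\]
If $x\in K$ and $G=f(x_K+h\,\cdot)$, then
\begin{equation}\label{eq:defect}
\Delta[G](x,u)=f(F_\gamma(x,u))-f(x)-\gamma Af(x).
\end{equation}
Let $\HH$ be the space of polynomials on $\R^d$ of degree less than $s$ that vanish at $0$, with the monomials as an orthonormal basis. We define $D$ and $\xi$ by
\[
\langle P,D(x,u)\rangle=\Delta[P](x,u),\qquad\langle P,\xi(x,u)\rangle=\langle\nabla P(z),\sigma(x)u\rangle,\qquad P\in\HH .
\]

Since $\xi$ is odd in $u$, the law \eqref{eq:tilt} is obtained by drawing $u$ uniformly and replacing it by $-u$ with probability $\delta\eps\langle\theta^K,\xi(x,u)\rangle_+$. A step thus costs one evaluation of $(b,\sigma)$, one access to a table, and a number of operations depending only on $s$, $d$ and $N$. At step $n$ the table has $n^{d/(s+d+2)+o(1)}$ entries.

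\begin{theorem}\label{th:euler}
Assume \eqref{hyp:UE} and \eqref{hyp:R}. Let $s\ge4$ and let $m_0$ be large enough. The balanced Euler scheme has the following properties.

\medskip\noindent\textbf{A.} For every $f\in\mathcal C^s_{pol}$, almost surely,
\[
|\nu_n(Af)|\le n^{-\frac{s-1}{s+d+2}+o(1)} .
\]

\noindent\textbf{B.} Let $t>0$ and $n\ge2^m$. Given $\F_n$, the law of $(U_k:\ k>n,\ \Gamma_k\le\Gamma_n+t)$ is within $C\sqrt t\,2^{-\sqrt m}$ in total variation of the law of independent uniform signs.

\medskip\noindent\textbf{C.} Suppose in addition that $b$ and $\sigma$ are smooth, with bounded derivatives of every positive order, and let $\nu$ be the invariant distribution of \eqref{eq:sde}. For every smooth $\varphi$ with derivatives of polynomial growth, almost surely,
\[
|\nu_n(\varphi)-\nu(\varphi)|\le n^{-\frac{s-1}{s+d+2}+o(1)} .
\]
In particular $\nu_n$ converges weakly to $\nu$ almost surely, and every exponent below $1$ is reached by a suitable choice of $s$.
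\end{theorem}

The rest of this section is devoted to the proof. Since $hR\to0$ and $b$ has at most linear growth, we may take $m_0$ so large that the following holds for $m\ge m_0$: at every point within distance $3\sqrt d\,h$ of an active cell,
\begin{equation}\label{eq:local}
|x|\le3R,\qquad h|b(x)|\le1,\qquad|\zeta|\le C\eps\le\tfrac12 .
\end{equation}

\subsection{Infinitesimal approximation}

We write $\|G\|_4$ for the largest supremum on $[-1,1]^d$ of the derivatives of $G$ of orders $1$ to $4$.

\begin{lemma}\label{lem:taylor}
For $x$ in an active cell and $G$ of class $\mathcal C^4$,
\[
\big|\Delta[G](x,u)-\eps\langle\nabla G(z),\sigma(x)u\rangle\big|\le C\eps^2\|G\|_4,\qquad
\big|\mu(\Delta[G](x,\cdot))\big|\le C\eps^4\|G\|_4 .
\]
Consequently, for $m_0$ large, every stage $m\ge m_0$ satisfies $\mathcal{GC}(M,C\eps^2)$, with $M$ independent of $m$.
\end{lemma}

\begin{proof}
The first bound is Taylor's formula together with \eqref{eq:local}. For the second, expand $G(z+\zeta)$ to order three, with a remainder $O(\eps^4\|G\|_4)$. The odd moments of $u$ vanish and its covariance is the identity, so
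\[
\mu(\zeta)=\eps^2hb(x),\qquad\mu(\zeta^{\otimes2})=\eps^2\sigma\sigma^T(x)+O(\eps^4),\qquad\mu(\zeta^{\otimes3})=O(\eps^4).
\]
The terms of order $\eps^2$ are exactly those subtracted in $\Delta[G]$. Applying both bounds to the unit vectors of $\HH$ gives the second line of \eqref{hyp:GC}. The first line holds because $\xi$ is linear in $u$, $\sigma$ is bounded and $\delta\eps\to0$.
\end{proof}

The tilt is odd in $u$, so it does not change second moments. With \eqref{eq:rel} we get, at every step,
\begin{equation}\label{eq:moments}
\big|\E[U_{k+1}|\F_k]\big|\le C\delta\eps=C\sqrt\gamma/R,\qquad\E[U_{k+1}U_{k+1}^T|\F_k]=\mathrm{Id}.
\end{equation}
Outside the active cells the conditional mean is zero.

\subsection{Recursive control}

\begin{lemma}\label{lem:rc}
Almost surely, for every large $m$, $|\X_k|\le2^{\sqrt m}$ for all $k<2^{m+1}$.
\end{lemma}

\begin{proof}
Write $x=\X_k$, $V=V(x)$, $\gamma=\gamma_{k+1}$ and $\widetilde U=U_{k+1}-\E[U_{k+1}|\F_k]$. By \eqref{eq:local} and \eqref{eq:moments}, $|x|\,|\E[U_{k+1}|\F_k]|\le C\sqrt\gamma$. By \eqref{hyp:R}, $|\X_{k+1}-x|^2\le C\gamma+C\gamma^2V^a$. Hence, once $\gamma$ is small enough,
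\[
V(\X_{k+1})-V\le\gamma(C-\alpha V^a)+2\sqrt\gamma\,\langle x,\sigma(x)\widetilde U\rangle .
\]
By concavity, $V^{a/2}(\X_{k+1})-V^{a/2}$ is at most $\frac a2V^{a/2-1}$ times the right-hand side. The resulting random term is centered and bounded by $C\sqrt\gamma\,V^{(a-1)/2}$. Put $\mathcal W_k=\exp(V^{a/2}(\X_k))$. Hoeffding's lemma gives
\[
\E[\mathcal W_{k+1}|\F_k]\le\mathcal W_k\exp\Big(\gamma V^{a/2-1}\big(C+CV^{a/2}-\tfrac{a\alpha}2V^a\big)\Big).
\]
The exponent is negative when $V$ is large, so $\E[\mathcal W_{k+1}|\F_k]\le\mathcal W_k+C$. The finitely many initial values of $\X$ are bounded, and therefore $\E[\mathcal W_k]\le C(k+1)$. The probability that the conclusion fails for a given $m$ is then at most $C4^m\exp(-2^{a\sqrt m})$, which is summable.
\end{proof}

\subsection{Exploration of a cell}

The next lemma is the only place in the proof of point \textbf{A} where ellipticity is used. It relies on a classical barrier for operators in non-divergence form.

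\begin{lemma}\label{lem:ex}
There is $\omega\in(0,1]$, independent of $m$, such that $\mathcal{EX}(\omega)$ holds in every large stage.
\end{lemma}

\begin{proof}
We condition on the past at the starting time $\tau$ of a round of $K$. This fixes the unit vector $\theta\in\HH$.

The map $P\mapsto\sup_I|\nabla P|$ is a norm on $\HH$, and the second derivatives of unit vectors of $\HH$ are uniformly bounded on $I$. So there are $r,c>0$, depending only on $s$ and $d$, and a ball $B=B(y,r)\subset I$ on which $|\nabla\theta|\ge c$. If $x\in K$ has its local coordinate $z$ in $B$, then
\[
\mu\big(\langle\theta,\xi(x,\cdot)\rangle^2\big)=|\sigma^T(x)\nabla\theta(z)|^2\ge\lambda c^2 .
\]
Put $z_j=(\X_{\tau+j}-x_K)/h$. It suffices to bound $\eps^2\sum_{j<L}\PP(z_j\in B)$ from below.

Let $w(z)=(1-|z-y|^2/(4d))_+$ and $\psi=w^p$, with $p\ge4$ to be chosen. Then $\psi$ is of class $\mathcal C^3$, $0\le\psi\le1$, and $\psi\ge(3/4)^p$ on $I$. Suppose that $w(z_j)>0$. By \eqref{eq:local} and \eqref{eq:moments}, the increment $z_{j+1}-z_j$ is $O(\eps)$. Its conditional mean is $\eps^2b_j$ with $|b_j|\le C$, and its conditional second moment is $\eps^2\sigma\sigma^T+O(\eps^3)$, where $\sigma=\sigma(\X_{\tau+j})$. Hence
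\[
\E[\psi(z_{j+1})|\F_{\tau+j}]=\psi(z_j)+\eps^2\ell_j+O(\eps^3),\qquad
\ell_j=\langle b_j,\nabla\psi(z_j)\rangle+\tfrac12\Tr[\sigma\sigma^TD^2\psi(z_j)] .
\]
Since $\nabla w=-(z-y)/(2d)$ where $w>0$, there is $C_2$, independent of $p$, such that
\[
\ell_j\ge p\,w(z_j)^{p-2}\Big((p-1)\frac{\lambda|z_j-y|^2}{8d^2}-C_2\Big).
\]
We fix $p$ with $(p-1)\lambda r^2/(8d^2)\ge C_2+1$. Then $\ell_j\ge p\psi(z_j)$ when $z_j\notin B$, and so
\[
\E[\psi(z_{j+1})|\F_{\tau+j}]\ge(1+p\eps^2)\psi(z_j)-C\eps^2\one_B(z_j)-C\eps^3 .
\]
This inequality is trivially true when $w(z_j)=0$. Multiply it by $(1+p\eps^2)^{-j-1}$, take expectations and sum over $j<L$. As $z_0\in I$ and $\eps^2=1/L$, we obtain
\[
C\eps^2\sum_{j<L}\PP(z_j\in B)\ge(3/4)^p-(1+p/L)^{-L}-C\eps .
\]
As $m\to\infty$, the right-hand side tends to $(3/4)^p-e^{-p}>0$.
\end{proof}

\subsection{Proof of Theorem \ref{th:euler}}

\paragraph{Step 1. The accounts.}
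We have $\beta=C\eps^2\le C\delta/R$ and $\eps\to0$, while $\omega$ is constant. So \eqref{hyp:gain} holds in every large stage. The number of active cells is $h^{-d}2^{o(m)}$, which is less than $2^m$ for large $m$. By Theorem \ref{th:account} and Lemma \ref{lem:rc}, almost surely, in every large stage the scheme stays in the active cells and
\begin{equation}\label{eq:acc}
|S^K_k|\le Cm/\delta=h^{-1}2^{o(m)}\qquad\text{for every active }K\text{ and every }k\le2^m .
\end{equation}

\paragraph{Step 2. Decomposition of the error.}
Let $f\in\mathcal C^s_{pol}$. For an active cell $K$, Taylor's formula gives
\[
f(x_K+hz)=f(x_K)+P_K(z)+G_K(z),\qquad P_K\in\HH,\quad|P_K|\le B_mh,\quad\|G_K\|_4\le B_mh^s ,
\]
where $B_m=CR^C=2^{o(m)}$. Put $r_k=\Delta[G_K](\X_{k-1},U_k)$ if $\X_{k-1}$ lies in the active cell $K$, and $r_k=0$ if it lies in none. On the event of Step 1, \eqref{eq:defect} gives, for $j\le2^m$,
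\begin{equation}\label{eq:decomp}
\sum_{k=1}^j\gamma Af(\X_{k-1})=f(\X_j)-f(\X_0)-\sum_K\langle P_K,S_j^K\rangle-\sum_{k=1}^jr_k .
\end{equation}
Here time is counted from the beginning of the stage. The values of $f$ are bounded by $2^{o(m)}$. By \eqref{eq:acc}, the sum over the cells is bounded by $h^{-d}2^{o(m)}$.

\paragraph{Step 3. The remainder.}
Lemma \ref{lem:taylor}, \eqref{eq:tilt} and \eqref{eq:rel} give
\[
|r_k|\le CB_mh^s\eps\le CB_mh^{s+1/2},\qquad
|\E[r_k|\F_{k-1}]|\le CB_mh^s(\eps^4+\delta\eps^2)\le CB_mh^{s+2}.
\]
Since $2^m=h^{-(s+d+2)}$, the conditional means contribute at most $CB_mh^{-d}$ to the last sum in \eqref{eq:decomp}. For the centered part we use the maximal Azuma--Hoeffding inequality and the Borel--Cantelli lemma. Almost surely, for large $m$, it is bounded uniformly in $j\le2^m$ by
\[
CmB_m2^{m/2}h^{s+1/2}=CmB_mh^{(s-1-d)/2}\le CmB_mh^{-d}.
\]

\paragraph{Step 4. Conclusion.}
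Almost surely, all the partial sums \eqref{eq:decomp} of a large stage are bounded by $h^{-d}2^{o(m)}$. Let $2^m\le n<2^{m+1}$, and let $h,\gamma$ be the parameters of stage $m$. Summing over the stages, and using that the steps are non-increasing, we get
\[
|\Gamma_n\nu_n(Af)|\le h^{-d}2^{o(m)},\qquad\Gamma_n\ge2^m\gamma=h^{-(s+d-1)}2^{-o(m)} .
\]
Thus $|\nu_n(Af)|\le h^{s-1}2^{o(m)}$, which is point \textbf{A}.

Point \textbf{B} follows from Lemma \ref{lem:tv}, because $\delta^2\eps^2=\gamma/R^2$.

For point \textbf{C} we use the following result of Pardoux and Veretennikov \cite{PV}. Let $\sigma$ be bounded, uniformly continuous and uniformly elliptic. Let $b$ be locally bounded, with $\langle b(x),x/|x|\rangle\le-c|x|^{a'}$ for large $|x|$ and some $a'>-1$. Then the diffusion has a unique invariant distribution $\nu$, and for $\varphi$ of polynomial growth the equation $Af=\varphi-\nu(\varphi)$ has a solution of polynomial growth in $\bigcap_pW^{2,p}_{loc}$. By \eqref{hyp:R} this applies with $a'=2a-1$. Interior Schauder estimates on the balls $B(x,1/(1+|x|))$ show that $f\in\mathcal C^s_{pol}$, and point \textbf{A} gives the bound. Weak convergence follows by letting $\varphi$ run through a countable family of smooth compactly supported functions that is dense in $\mathcal C_0(\R^d)$. \qed

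\begin{remark}
If the $r_k$ are bounded term by term in Step 3, the exceptional set no longer depends on $f$, and a factor $h^{-3/2}$ is lost. Hence, almost surely, the supremum of $|\nu_n(Af)|$ over the unit ball of $\mathcal C^s_b(\R^d)$ is at most $n^{-(s-5/2)/(s+d+2)+o(1)}$.
\end{remark}

\section{Application - Schemes of weak order $q$ without ellipticity}\label{sec:q}

When $\sigma$ is degenerate, the innovations cannot in general correct the bias of the scheme. We now balance the martingale part only, and the weak order reappears in the rate.

\paragraph{Presentation of the main result.}
The state space is $\R^d$ or the torus $\T^d=(\R/2\pi\mathbb Z)^d$. The coefficients are smooth and Lipschitz, and $(P_t)$ is the semigroup of \eqref{eq:sde}. We say that the scheme satisfies $\mathcal{WO}(q)$ if the following three conditions hold.
\begin{itemize}
\item[(i)] $F_\gamma(x,u)=x+\sqrt\gamma\,\Phi(\sqrt\gamma,x,u)$ for $\gamma\le1$, where $\Phi(\cdot,\cdot,u)$ is smooth on $[0,1]\times\R^d$ (periodic in $x$ on the torus) and $|\Phi|\le C(1+|x|)$.
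\item[(ii)] For every $f\in\mathcal C^\infty_c$, $\ \|Q_\gamma f-\sum_{j=0}^q\gamma^jA^jf/j!\|_\infty\le C_f\gamma^{q+1}$.
\item[(iii)] For $x$ and $k\gamma$ in bounded sets, $|Q_\gamma^k\varphi(x)-P_{k\gamma}\varphi(x)|\le C\gamma\|\varphi\|_{\mathcal C^4_b}$ for every $\varphi\in\mathcal C_c^\infty$.
\end{itemize}
Conditions (ii) and (iii) are the classical local and global weak error estimates \cite{Ta,TT}. Suppose that $\sigma$ is bounded and that $b$ and $\sigma$ have bounded derivatives of every positive order. Then the Euler scheme satisfies $\mathcal{WO}(1)$. Talay's scheme satisfies $\mathcal{WO}(2)$ when its innovations take finitely many values and match the Gaussian moments up to order five.

Let $O$ be a bounded open subset of $\R^d$, or an open subset of $\T^d$, possibly $\T^d$ itself. Ellipticity is replaced by the minorization
\begin{equation}\label{hyp:M}
\mathcal M(O)\ \equiv\quad\exists\,t_0,c_0>0,\quad\forall x\in O,\qquad\int_0^{t_0}P_t(x,dy)\,dt\ge c_0\one_O(y)\,dy .
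\end{equation}
It holds for every such $O$ if the diffusion has a jointly continuous transition density that is positive at some time. The kinetic Langevin equation is a standard example.

Fix an integer $p>(q+1)(2d+4)$. The parameters of stage $m$ are
\[
\gamma=2^{-m/(q+1)},\qquad h=2\pi/\lceil2^{m/p}\rceil,\qquad L=\lceil t_0/\gamma\rceil,\qquad\delta=\min(1,h^{d+1}),
\]
and for $m\ge m_0$ the active cells are those contained in $O$. Let $\HH$ be the space of functions $\theta(z,u)$ that are polynomials of degree less than $p$ in $z$ and satisfy $\mu(\theta(z,\cdot))=0$ for every $z$. We give it the norm of $L^2(I\times\mathsf U,dz\otimes\mu)$, and we set
\[
\langle\theta,\xi(x,u)\rangle=\theta(z,u),\qquad D=\eps\xi .
\]
This rule looks only at the positions and at the past innovations. Its cost per step is again bounded.

\begin{theorem}\label{th:q}
Assume $\mathcal{WO}(q)$ and $\mathcal M(O)$. Let $p>(q+1)(2d+4)$ and let $m_0$ be large enough. Almost surely, for every $f\in\mathcal C^\infty_c(O)$,
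\[
|\nu_n(Af)|=O\big(n^{-\frac q{q+1}+\frac{3d+1}p}\log n\big).
\]
Moreover, for every $t>0$, the total variation distance between the conditional law given $\F_n$ of $(U_k:\ k>n,\ \Gamma_k\le\Gamma_n+t)$ and the law of i.i.d.\ innovations with law $\mu$ tends to zero.
\end{theorem}

When $O=\T^d$, the theorem covers every test function whose Poisson equation has a smooth solution. On $\R^d$ it is restricted to compactly supported $f$.

\begin{proof}
In every large stage $\mathcal{GC}(M,0)$ holds, with $M$ independent of $m$. Since $\delta^2\eps^2\le\delta^2\gamma/t_0$ and $\delta\to0$, the last assertion follows from Lemma \ref{lem:tv}. Note that $\eps$ is of order $\sqrt\gamma$, and that $\gamma=o(h^{2d+4})$ by the choice of $p$.

\medskip\noindent\textbf{Step 1. Exploration.}
Condition on the past at the start of a round of $K$, with position $x\in K$ and unit vector $\theta$. The function $z\mapsto\mu(\theta(z,\cdot)^2)$ has integral $1$ over $I$ and a uniformly bounded Lipschitz constant there. It is therefore at least $1/2$ on a ball $B\subset I$ whose radius does not depend on $\theta$.

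Choose a smooth function $\varphi$ supported in $x_K+hB$, with $0\le\varphi\le1$, $\int\varphi\ge ch^d$ and $\|\varphi\|_{\mathcal C^4_b}\le Ch^{-4}$. We use (iii), the bound $|\partial_tP_t\varphi|\le\|A\varphi\|_\infty$, and \eqref{hyp:M}. For large $m$ they give
\[
\gamma\sum_{k<L}Q_\gamma^k\varphi(x)\ge\int_0^{t_0}P_t\varphi(x)\,dt-C\gamma h^{-4}\ge ch^d .
\]
So with i.i.d.\ innovations the average of $\varphi(\X_k)$ over the round would have expectation at least $ch^d$. This average takes values in $[0,1]$. By Lemma \ref{lem:tv}, the tilt changes its expectation by at most $M\delta=o(h^d)$. Hence $\mathcal{EX}(ch^d)$ holds in every large stage.

Condition \eqref{hyp:gain} holds because $\eps=o(h^d)$, and there are at most $Ch^{-d}$ active cells. By Theorem \ref{th:account}, almost surely, throughout every large stage,
\begin{equation}\label{eq:acc2}
|S^K_k|\le Cm\,h^{-2d-1}.
\end{equation}
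The rest of the proof is deterministic.

\medskip\noindent\textbf{Step 2. Removing the quadrature error.}
Let $\mathsf b_j$ be the Bernoulli numbers, defined by $t/(e^t-1)=\sum_j\mathsf b_jt^j/j!$. For $f\in\mathcal C_c^\infty(O)$ put
\[
f_\gamma=\sum_{j=0}^{q-1}\frac{\mathsf b_j}{j!}\gamma^jA^jf,\qquad
\Psi(x,u)=f_\gamma(F_\gamma(x,u))-Q_\gamma f_\gamma(x).
\]
We have $(e^t-1)\sum_{j<q}\mathsf b_jt^j/j!=t+O(t^{q+1})$. Applying (ii) to each $A^jf$ thus gives $Q_\gamma f_\gamma-f_\gamma=\gamma Af+O(\gamma^{q+1})$, uniformly in $x$. Since $2^m\gamma^{q+1}=1$ and $f_\gamma$ is uniformly bounded, we get, for $j\le2^m$,
\begin{equation}\label{eq:decomp2}
\sum_{k=1}^j\gamma Af(\X_{k-1})=-\sum_{k=1}^j\Psi(\X_{k-1},U_k)+O(1).
\end{equation}

\noindent\textbf{Step 3. The martingale part.}
By the growth bound in (i), for small $\gamma$ the function $\Psi$ vanishes outside any given neighborhood of the support of $f$. So in large stages it vanishes outside the active cells. Moreover $\Psi$ is obtained by centering, with respect to $\mu$, the function
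\[
f_\gamma(F_\gamma(x,u))-f_\gamma(x)=\sqrt\gamma\int_0^1\langle\nabla f_\gamma(x+t\sqrt\gamma\,\Phi),\Phi\rangle\,dt .
\]
Hence each derivative in $x$ of $\Psi/\eps$ is bounded on $O$, uniformly in $m$.

Let $P_K$ be the Taylor polynomial of degree $p-1$ at $z=0$ of $\Psi(x_K+hz,u)/\eps$. Then $P_K\in\HH$ and $|P_K|\le C$. For $x\in K$,
\[
\Psi(x,u)=\langle P_K,D(x,u)\rangle+O(h^p),\qquad h^p\le C2^{-m}.
\]
With \eqref{eq:acc2} it follows that
\[
\Big|\sum_{k=1}^j\Psi(\X_{k-1},U_k)\Big|\le\sum_K|\langle P_K,S^K_j\rangle|+C\le Cm\,h^{-3d-1}.
\]
We insert this in \eqref{eq:decomp2} and sum over the stages. For $2^m\le n<2^{m+1}$ we obtain $|\Gamma_n\nu_n(Af)|=O(m2^{m(3d+1)/p})$, while $\Gamma_n\ge2^{mq/(q+1)}$. This completes the proof.
\end{proof}

\section{Optimality of the exponents}\label{sec:opt}

The three results of this section are deterministic, so they apply to every way of choosing the innovations. For brevity we use complex valued test functions.

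\subsection{The exponent $1$}

\begin{proposition}\label{prop:one}
Assume \eqref{hyp:UE} and let $f(x)=e^{ix_1}$. Let $(y_k)$ be any sequence in $\R^d$, and let $\eta_k\ge0$ be any weights with $\eta_1>0$ and $H_n=\eta_1+\dots+\eta_n\to\infty$. Then the measures $\nu^\eta_n=H_n^{-1}\sum_{k\le n}\eta_k\delta_{y_k}$ satisfy $\sum_n|\nu^\eta_n(Af)|=\infty$. In particular, $\nu_n^\eta(Af)=O(n^{-\rho})$ is impossible for $\rho>1$.
\end{proposition}

\begin{proof}
We have $|Af|=|ib_1-\frac12(\sigma\sigma^T)_{11}|\ge\lambda/2$. Hence
\[
\frac\lambda2\,\frac{\eta_n}{H_n}\le\Big|\nu^\eta_n(Af)-\frac{H_{n-1}}{H_n}\nu^\eta_{n-1}(Af)\Big|\le|\nu^\eta_n(Af)|+|\nu^\eta_{n-1}(Af)| .
\]
The series $\sum\eta_n/H_n$ diverges because $H_n\to\infty$.
\end{proof}

\subsection{The exponent $1/2$ for the Euler scheme without ellipticity}

On $\T^2$, consider
\begin{equation}\label{eq:ex1}
dX^1_t=(2+\sin X^1_t)\cos X^2_t\,dt,\qquad dX^2_t=dW_t .
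\end{equation}
The probability $\nu$ with density proportional to $1/(2+\sin x_1)$ is invariant. By H\"ormander's theorem there is a smooth transition density $p_t$. For every $y$, the function $p_1(\cdot,y)$ is not identically zero, since its integral against $\nu$ is the invariant density at $y$. By the support theorem, $P_t(x,\cdot)$ has full support for $t>2\pi$. Hence $p_{t+1}>0$ for such $t$, and $\mathcal M(\T^2)$ holds. Theorem \ref{th:q} thus gives every exponent below $1/2$ for the Euler scheme of \eqref{eq:ex1}.

\begin{proposition}\label{prop:half}
Let $f(x)=\sin x_1$. Run the Euler scheme of \eqref{eq:ex1} with any real innovations, and any non-increasing steps with $\gamma_n\to0$ and $\Gamma_n\to\infty$. If $\nu_n\to\nu$ weakly, then $\limsup_n\sqrt n\,|\nu_n(Af)|>0$.
\end{proposition}

\begin{proof}
The first coordinate moves by $\gamma_kb_1(\X_{k-1})$, whatever the innovation. Let $g=\frac12b_1^2\sin x_1$, which satisfies $\nu(g)>0$. Taylor's formula gives
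\[
\Gamma_n\nu_n(Af)=f(\X_n)-f(\X_0)+\sum_{k=1}^n\big(\gamma_k^2g(\X_{k-1})+O(\gamma_k^3)\big).
\]
Put $J_n=\sum_{k\le n}\gamma_k^2$, so that $\Gamma_n\le\sqrt{nJ_n}$.

Suppose that $J_n\to\infty$. Since $\nu_n(g)\to\nu(g)$ and the steps are non-increasing, Abel summation shows that the last sum is equivalent to $\nu(g)J_n$. Then $\sqrt n\,|\nu_n(Af)|\ge c\sqrt{J_n}\to\infty$.

Suppose that $J_n$ is bounded. Then $\Gamma_n=O(\sqrt n)$ and $\Gamma_n\nu_n(Af)-f(\X_n)$ converges. The sequence $f(\X_n)$ does not converge, because $\nu_n\to\nu$ and $f$ is not $\nu$-$a.s.$ constant. So $\Gamma_n\nu_n(Af)$ does not tend to zero.
\end{proof}

\subsection{A diffusion that cannot be balanced}

We finally show that some assumption such as \eqref{hyp:UE} or \eqref{hyp:M} is needed. On $\R\times\T\times\mathbb C$, consider
\begin{equation}\label{eq:ex2}
dr_t=-\tfrac12r_t^3\,dt,\qquad d\Theta_t=r_t\,dW_t,\qquad dY_t=-Y_t\,dt+ie^{i\Theta_t}dW_t,\qquad r_0=1 .
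\end{equation}
The first two coordinates keep the direction of the noise of $Y$ nearly orthogonal to its accumulated value. The diffusion has several invariant distributions, and all of them give zero mean to $Af=-y$, where $f(r,\Theta,y)=y$.

\begin{proposition}\label{prop:deg}
Run the Euler scheme of \eqref{eq:ex2} with any signs $U_k\in\{-1,1\}$, and any steps $\gamma_k\in(0,1]$ with $\Gamma_n\to\infty$. If $(\nu_n)$ is tight, then $\limsup_n\sqrt{\Gamma_n}\,|\nu_n(Af)|\ge1$.
\end{proposition}

\begin{proof}
Write $(r_k,\Theta_k,Y_k)$ for the scheme, and let $t_k=\sqrt{\gamma_k}\,r_{k-1}$. Then $r_k=r_{k-1}(1-t_k^2/2)$, so $r_k$ and $t_k$ stay in $(0,1]$, and
\[
\gamma_k\le r_k^{-2}-r_{k-1}^{-2}\le\gamma_k(1+Ct_k^2).
\]
Hence $r_k^{-2}\ge1+\Gamma_k$, $t_k\to0$, and $r_n^{-2}\sim\Gamma_n$.

Put $Z_k=e^{i\Theta_k}/r_k$. Since $U_k^2=1$,
\[
Z_k=Z_{k-1}\frac{e^{it_kU_k}}{1-t_k^2/2}=Z_{k-1}\big(1+it_kU_k+O(t_k^3)\big).
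\]
Therefore $Z_k-Z_{k-1}=i\sqrt{\gamma_k}\,e^{i\Theta_{k-1}}U_k+O(\gamma_k/(1+\Gamma_{k-1}))$. The main term is the noise in the recursion for $Y$. Summing that recursion gives
\[
\Gamma_n\nu_n(Af)=Y_n-Z_n+O(\log(2+\Gamma_n)),\qquad|Z_n|\sim\sqrt{\Gamma_n}.
\]
By tightness, $(Y_n)$ has a bounded subsequence, along which $\sqrt{\Gamma_n}\,|\nu_n(Af)|\to1$.
\end{proof}

\end{document}
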